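\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,booktabs,enumitem,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tR}{\tilde{R}}

\title{A Short Proof of the $\epsilon$-Free Inference Complexity\\
of Absorbing Discrete Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{huang2025free} showed that Absorbing-Aware Truncated Uniformization (AATU) samples a distribution on $\{1,\dots,K\}^d$ to total variation error $2\epsilon$ with $\mathcal{O}(Kd\ln d)$ expected score evaluations, with no boundedness assumption on the learned score.
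Since the truncation depends on the sampler's past, their proof compares conditional laws with those of the time-reversed diffusion, one time segment after another.
We give a proof that uses only one-time marginals.
After averaging over the past, truncation is a deterministic rescaling of the rates that cannot increase the score entropy.
A single derivative of the KL divergence then controls the whole run, and both accuracy and complexity follow.
The argument needs no reverse process, change of measure, KL chain rule or surrogate initial distribution.
At the original stopping time $\delta=\epsilon/d$, it sharpens the bound $2K(d-\epsilon^2/4)+12Kd\ln d$ to $2K(d-\epsilon/4)+\frac32\epsilon Kd\ln d$.
\end{abstract}

\section{Introduction}

Absorbing discrete diffusion~\citep{austin2021,lou2024} corrupts a sequence of $d$ tokens by masking them at random times, and generates data by filling in the masks with the help of a learned score.
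Its inference cost is the number of score evaluations.
Uniformization~\citep{chen2024,ren2025} makes these evaluations at Poisson times and has no discretization error.
For a fixed vocabulary and bounded learned scores, \citet{liang2025absorb} showed that $\mathcal{O}(d\ln(d/\epsilon))$ evaluations give total variation (TV) error $\epsilon$ in the absorbing case.
Building on the truncation of \citet{huang2025almost}, \citet[Theorem~4.2]{huang2025free} removed both the boundedness assumption and the factor $\ln(1/\epsilon)$ with their sampler AATU.

AATU caps its rates using the number of masks present at the beginning of the current time segment, so its state alone need not be Markov.
The original proof therefore conditions on the state at the beginning of each segment.
This brings in the transition laws of the reverse process, their supports, the KL chain rule and an infinitesimal expansion.
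A separate KL mixing estimate handles the initialization.

In this paper, we average over the past instead of conditioning on it.
Truncation multiplies all rates out of a state by one factor, and never cuts their sum to below the true outgoing rate.
Both properties survive averaging, and the proof needs nothing else about the truncation.
Our contributions are the following.
\begin{itemize}
\item We give a self-contained proof of the convergence and complexity theorem for AATU from three short lemmas. Table~\ref{tab:comp} shows which steps disappear.
\item We obtain a smaller complexity bound, valid for all $d\ge1$ and $\epsilon\in(0,1)$. The error $2\epsilon$ is proved for the all-mask initialization that the algorithm uses, for which the original analysis gives $2.5\epsilon$.
\item We make the dependence on the stopping time $\delta$ explicit. The original complexity bound is stated for $\delta\le\epsilon/d$ but derived for $\delta=\epsilon/d$, and we show that some lower bound on $\delta$ is necessary.
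\end{itemize}

\paragraph{Comparison with earlier work.}
The only previous proof of the theorem that we know is that of \citet{huang2025free}.
We keep two of its ideas, and prove both again: truncation does not increase the score entropy, and a TV bound controls the expected number of masks.
Bounds on KL by score entropy are known for Markov samplers; see, e.g., \citet[Lemma~10]{blunda2026}.
\citet{chen2024} and \citet{ren2025} obtain them by a change of measure on path space.
\citet{liang2025novel}, following \citet{chen2023} in continuous space, differentiate KL along the Kolmogorov equations for the conditional laws on each segment.
Our Lemma~\ref{lem:kl} is a calculation of this kind for unconditional laws.
The averaging that permits it is the idea of Markovian projection~\citep{gyongy1986,bentata2009}, although we need no theorem from that theory.
We pay for the all-mask initialization in TV, as do \citet{liang2026} and \citet{kan2026}.
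Their direct TV estimates lose a factor $\sqrt d$ when expressed through score entropy, so they do not give the theorem considered here.

\section{Preliminaries}

This section fixes the notation and assumptions. The setting is that of \citet{huang2025free}.

\paragraph{The forward process notations.}
Let $\gY=\{1,\dots,K\}^d$, where the symbol $K\ge2$ is the mask, and let $m(y)$ count the masks in $y$.
We write $y\to z$, and call this pair an \emph{edge}, if $z$ arises from $y$ by replacing one mask with another symbol.
The forward process $(X_s)_{s\ge0}$ starts from the target, $X_0\sim q_*$, and masks each coordinate at an independent $\mathrm{Exp}(1)$ time.
Equivalently, it crosses each edge backwards at rate one.
Given a horizon $T$, we denote by $q_t$ the law of $X_{T-t}$, so that $q_T=q_*$.

\paragraph{The score notations.}
The true score on an edge $y\to z$ is $R_t(z,y)\coloneqq q_t(z)/q_t(y)$.
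The learned score $\tR_t(z,y)$ is positive and measurable in $t$.
Since the forward rates equal one, these scores are also the unmasking rates.
The outgoing rates are $R_t(y)\coloneqq\sum_{z:y\to z}R_t(z,y)$ and $\tR_t(y)\coloneqq\sum_{z:y\to z}\tR_t(z,y)$.
With $D(a\|b)\coloneqq a\ln(a/b)-a+b\ge0$, the score entropy loss is
\[
L_{\mathrm{SE}}\coloneqq\frac1T\int_0^T\ell(t)\,\der t,
\qquad
\ell(t)\coloneqq\sum_{y\to z}q_t(y)\,D\bigl(R_t(z,y)\,\|\,\tR_t(z,y)\bigr).
\]

\paragraph{General assumptions.}
\begin{enumerate}[label=\textbf{[A\arabic*]}]
\item\label{a1} \textbf{Score error.} $L_{\mathrm{SE}}\le\epsilon_{\mathrm{score}}^2$.
\item\label{a2} \textbf{Mask-free target.} $q_*(y)>0$ exactly when $m(y)=0$.
\end{enumerate}
Under~\ref{a2}, $q_t$ is positive on all of $\gY$ for $t<T$.
We take for granted only Kolmogorov's forward equation, basic properties of Poisson processes and of TV, and Pinsker's inequality $\TV\le\sqrt{\KL/2}$.

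\section{The Forward Marginals of Absorbing Discrete Diffusion}

This section collects what we need about $q_t$.
Under~\ref{a2}, each coordinate of $X_s$ is masked with probability $1-e^{-s}$.
Let $\hat q_0$ be the point mass at $(K,\dots,K)$.
Linearity of expectation and two union bounds give
\begin{equation}\label{eq:basic}
\E_{q_t}[m]=d\bigl(1-e^{-(T-t)}\bigr),\qquad
\TV(q_0,\hat q_0)\le de^{-T},\qquad
\TV(q_*,q_{T-\delta})\le d\delta.
\end{equation}
The next lemma, proved in Appendix~\ref{app:forward}, describes how $q_t$ evolves. A dot denotes $\der/\der t$.

\begin{lemma}[Evolution and outgoing rate]\label{lem:forward}
Suppose~\ref{a2} holds. For $0\le t<T$ and $f\colon\gY\to\mathbb{R}$,
\begin{equation}\label{eq:q}
\sum_y\dot q_t(y)f(y)=\sum_{y\to z}q_t(y)R_t(z,y)\bigl(f(z)-f(y)\bigr).
\end{equation}
Moreover, $R_t(y)=m(y)/(e^{T-t}-1)$ for every $y$.
\end{lemma}

The formula for $R_t(y)$ also follows from the score factorization of \citet{ou2024}.
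Eq.~\eqref{eq:q} concerns marginals only, so we never need to know that the reversed process is Markov.

\section{Truncated Uniformization through Its Marginals}

This section recalls AATU, derives an equation of the form~\eqref{eq:q} for its marginals, and states the resulting guarantees.

\begin{algorithm}[t]
\caption{\sc AATU \citep{huang2025free}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a grid $0=t_0<\dots<t_W=T-\delta$ and the learned score $\tR$.
\STATE Set $Y=(K,\dots,K)$.
\FOR{$w=1$ \textbf{to} $W$}
\STATE Set $\beta_w=K\,m(Y)/(e^{T-t_w}-1)$.
\STATE Draw $N_w\sim\mathrm{Poisson}(\beta_w(t_w-t_{w-1}))$ independent uniform query times in $(t_{w-1},t_w]$.
\FOR{each query time $\tau$, in increasing order}
\STATE Set $\Theta=\min\{1,\beta_w/\tR_\tau(Y)\}$, with $\Theta=1$ if $Y$ has no mask.
\STATE Move along the edge $Y\to z$ with probability $\Theta\,\tR_\tau(z,Y)/\beta_w$; stay with the remaining probability.
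\ENDFOR
\ENDFOR
\STATE \textbf{return} $Y$.
\end{algorithmic}
\end{algorithm}

\paragraph{The algorithm and its averaged truncation.}
Alg.~\ref{alg} makes $N\coloneqq\sum_wN_w$ score evaluations.
Let $\hat q_t$ be the law of its state at time $t$.
For the analysis, let $p_t$ be the same law when the initial state is drawn from $q_0$ instead.
The factor $\Theta$ depends on the past through $\beta_w$, but $p_t$ depends only on its mean given the present state (see Appendix~\ref{app:average}).

\begin{lemma}[Averaged truncation]\label{lem:average}
Suppose~\ref{a2} holds. On $[0,T-\delta]$, each $p_t(y)$ is Lipschitz in $t$ and bounded away from zero.
There are numbers $\theta_t(y)\in(0,1]$ such that, for almost every $t$ and all $f\colon\gY\to\mathbb{R}$,
\begin{equation}\label{eq:p}
\sum_y\dot p_t(y)f(y)=\sum_{y\to z}p_t(y)\,\theta_t(y)\tR_t(z,y)\bigl(f(z)-f(y)\bigr),
\end{equation}
and, for every $y$,
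\begin{equation}\label{eq:theta}
\theta_t(y)=1\qquad\text{or}\qquad\theta_t(y)\tR_t(y)\ge R_t(y).
\end{equation}
\end{lemma}

The grid plays no further role in the accuracy analysis.
Comparing Eqs.~\eqref{eq:q} and~\eqref{eq:p} gives the following estimate, proved in Appendix~\ref{app:kl}.

\begin{lemma}[Growth of the KL divergence]\label{lem:kl}
Suppose~\ref{a2} holds. Then $\KL(q_t\|p_t)\le\int_0^t\ell(r)\,\der r$ for all $t\in[0,T-\delta]$.
\end{lemma}

\begin{table}[t]
\centering\small
\caption{\small The steps of the two proofs. Numbers in the middle column refer to \citet{huang2025free}.}\label{tab:comp}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lp{0.44\linewidth}p{0.31\linewidth}@{}}
\toprule
Step & Original proof & This paper\\
\midrule
Reverse process & Time reversal and supports of its kernels (Lemmas 2.1, D.2) & Not used\\
Outgoing rate & Kronecker products and a posterior bound (Lemmas C.1--C.5, 4.1) & Independence of one masking time\\
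Initialization & KL mixing to a surrogate law (Lemma 3.1) & A union bound\\
KL estimate & Conditioning on each segment, chain rule and expansion (Lemma D.3, Theorem D.4) & Averaging, then one derivative\\
Complexity & Two sums, with $d\ge4$ (Theorem D.5) & One integral, all $d\ge1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Theoretical results.}
Lemma~\ref{lem:kl} keeps $\hat q_t$ close to $q_t$ throughout the run.
At the final time this is the accuracy guarantee.
At earlier times it bounds the expected number of masks, and hence the query rate.
Appendices~\ref{app:conv} and~\ref{app:cost} carry out these two deductions.

\begin{theorem}[Convergence and complexity of AATU]\label{thm:main}
Suppose~\ref{a1} and~\ref{a2} hold, with
\[
0<\epsilon<1,\qquad T=\ln(4d/\epsilon^2),\qquad 0<\delta\le\epsilon/d,\qquad\epsilon_{\mathrm{score}}\le T^{-1/2}\epsilon.
\]
Run Alg.~\ref{alg} on the grid
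\[
\eta=\frac{\epsilon}{2d},\qquad W=\Bigl\lceil\frac{T-\delta}{\eta}\Bigr\rceil,\qquad t_0=0,\qquad t_w=T-\delta-(W-w)\eta\quad(1\le w\le W).
\]
Then $\TV(q_*,\hat q_{T-\delta})\le2\epsilon$. For $\delta=\epsilon/d$,
\begin{equation}\label{eq:cost}
\E[N]\le C\coloneqq2K(d-\epsilon/4)+\tfrac32\,\epsilon Kd\ln d\ \le\ 2K(d-\epsilon^2/4)+12Kd\ln d.
\end{equation}
For every smaller $\delta$, we have $\E[N]\le C+K\epsilon+3K\epsilon^2/(2\delta)$.
\end{theorem}

If $(T-\delta)/\eta$ is an integer, this is the uniform grid of \citet{huang2025free}. Otherwise only the first segment is shorter.

\paragraph{The role of early stopping.}
The original statement asks only for $\delta\le\epsilon/d$.
Its complexity proof also uses $\eta\le\delta/2$, which forces $\delta=\epsilon/d$, the value given in Table~1 of that paper.
Theorem~\ref{thm:main} covers this case and more.
For $d\ge2$, it yields the original bound on the whole range $\epsilon^2/(4d)\le\delta\le\epsilon/d$, since the extra terms are then at most $K+6Kd\le10.5\,Kd\ln d$.
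No proof can cover all $\delta>0$, because the cost of the last segment diverges as $\delta\to0$, even with exact scores (Remark~\ref{rem:delta}).

\section{Conclusion}

The $\epsilon$-free guarantee for AATU follows from comparing two differential equations for marginal laws.
The memory of the sampler enters through a single scalar for each time and state, and that scalar can only lower the score entropy.
The resulting estimate holds at all times, so it controls the number of score evaluations as well as the output.

\appendix

\section{The Marginal Equations}

\subsection{The Proof of Lemma~\ref{lem:forward}}\label{app:forward}

\begin{proof}
At forward time $T-t$, probability flows from $z$ to $y$ across each edge $y\to z$ at rate $q_t(z)=q_t(y)R_t(z,y)$.
Differentiating in $t$ rather than in $T-t$ changes the sign of every flow, which gives Eq.~\eqref{eq:q}.

Let $s=T-t$, fix a masked coordinate $i$ of $y$, and let $\pi$ be the probability that $X_s$ agrees with $y$ outside $i$.
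The masking time of $i$ is independent of this event.
Hence $q_t(y)=(1-e^{-s})\pi$, while the states obtained from $y$ by unmasking $i$ have total mass $e^{-s}\pi$.
Each of the $m(y)$ masks thus contributes $1/(e^s-1)$ to $R_t(y)$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:average}}\label{app:average}

\begin{proof}
Let $Y_t$ be the state of the run started from $q_0$.
Every $\beta_w$ is at most $B\coloneqq Kd/(e^\delta-1)$.
Starting at $y$ and making no query shows that $p_t(y)\ge q_0(y)e^{-BT}>0$.
Put $\theta_t(y)=1$ if $m(y)=0$, and otherwise
\[
\theta_t(y)\coloneqq\E\Bigl[\min\bigl\{1,\beta_w/\tR_t(y)\bigr\}\Bigm|Y_t=y\Bigr],\qquad t\in(t_{w-1},t_w].
\]
Given the past up to $t_{w-1}$, the queries of segment $w$ form a Poisson process of rate $\beta_w$.
A query at time $t$ in state $y$ leads to $z$ with probability $\min\{1,\beta_w/\tR_t(y)\}\,\tR_t(z,y)/\beta_w$.
Since $Y_{t-}=Y_t$ almost surely for each fixed $t$, the expected number of crossings of $y\to z$ up to time $t$ is
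\[
\int_0^tp_r(y)\,\theta_r(y)\tR_r(z,y)\,\der r,
\]
and the integrand is at most $B$.
Each crossing changes $f(Y)$ by $f(z)-f(y)$.
Summing over the edges shows that $p_t$ is Lipschitz and satisfies Eq.~\eqref{eq:p}.

The algorithm never creates a mask. So on the event $Y_t=y$, Lemma~\ref{lem:forward} gives
\[
\beta_w=\frac{K\,m(Y_{t_{w-1}})}{e^{T-t_w}-1}\ge\frac{m(y)}{e^{T-t}-1}=R_t(y).
\]
Thus $\theta_t(y)\ge\min\{1,R_t(y)/\tR_t(y)\}>0$ whenever $m(y)>0$, which implies Eq.~\eqref{eq:theta}.
\end{proof}

\section{The Analysis of Truncated Uniformization}

\subsection{The Proof of Lemma~\ref{lem:kl}}\label{app:kl}

\begin{proof}
The function $H(t)=\KL(q_t\|p_t)$ vanishes at $0$ and is Lipschitz by Lemma~\ref{lem:average}.
It suffices to show that $\dot H\le\ell$ almost everywhere.
Drop the subscript $t$, and put $\rho=q/p$ and $u=\rho(z)/\rho(y)$ on each edge $y\to z$.
Since $\sum_y\dot q(y)=0$, Eq.~\eqref{eq:q} with $f=\ln\rho$ and Eq.~\eqref{eq:p} with $f=\rho$ give
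\begin{align*}
\dot H=\sum_y\dot q(y)\ln\rho(y)-\sum_y\dot p(y)\rho(y)
&=\sum_{y\to z}q(y)\Bigl[R(z,y)\ln u-\theta(y)\tR(z,y)(u-1)\Bigr]\\
&\le\sum_{y\to z}q(y)\,D\bigl(R(z,y)\,\|\,\theta(y)\tR(z,y)\bigr),
\end{align*}
because $a\ln u-b(u-1)=D(a\|b)-D(a\|bu)\le D(a\|b)$.
It remains to remove the factor $\theta=\theta(y)$.
For each $y$, the inequality $\ln(1/\theta)\le1/\theta-1$ and Eq.~\eqref{eq:theta} give
\begin{align*}
\sum_{z:y\to z}\Bigl[D\bigl(R(z,y)\|\theta\tR(z,y)\bigr)-D\bigl(R(z,y)\|\tR(z,y)\bigr)\Bigr]
&=R(y)\ln\frac1\theta-(1-\theta)\tR(y)\\
&\le\Bigl(\frac1\theta-1\Bigr)\bigl(R(y)-\theta\tR(y)\bigr)\le0.
\end{align*}
Therefore $\dot H\le\ell$.
\end{proof}

\subsection{The convergence of Alg.~\ref{alg}}\label{app:conv}

\begin{proof}[Proof of the TV bound in Theorem~\ref{thm:main}]
Lemma~\ref{lem:kl} and~\ref{a1} give $\KL(q_t\|p_t)\le T\epsilon_{\mathrm{score}}^2\le\epsilon^2$.
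The laws $p_t$ and $\hat q_t$ result from applying the same randomized procedure to $q_0$ and $\hat q_0$.
Hence $\TV(p_t,\hat q_t)\le de^{-T}=\epsilon^2/4$ by Eq.~\eqref{eq:basic}.
By Pinsker's inequality,
\begin{equation}\label{eq:uniform}
\TV(q_t,\hat q_t)\le\frac{\epsilon}{\sqrt2}+\frac{\epsilon^2}{4}\le\epsilon\qquad\text{for all }t\in[0,T-\delta].
\end{equation}
Taking $t=T-\delta$ and adding $\TV(q_*,q_{T-\delta})\le d\delta\le\epsilon$ finishes the proof.
\end{proof}

\subsection{The complexity of Alg.~\ref{alg}}\label{app:cost}

\begin{proof}[Proof of the complexity bounds in Theorem~\ref{thm:main}]
Write $s_w=T-t_w$.
Since $0\le m\le d$ and $\eta\le\epsilon/2$, Eqs.~\eqref{eq:basic} and~\eqref{eq:uniform} bound the expected number of masks at time $t_{w-1}$ by
\[
d\bigl(1-e^{-s_w-\eta}\bigr)+d\epsilon\le d\bigl(1-e^{-s_w}+\tfrac32\epsilon\bigr).
\]
Consequently,
\[
\E[N_w]\le\eta\,\E[\beta_w]\le Kd\,\eta\,g(s_w),\qquad g(s)\coloneqq e^{-s}+\frac{3\epsilon/2}{e^s-1}.
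\]
The function $g$ is convex and the points $s_w$ are $\eta$ apart.
For $s_w\ge2\eta$, the term $\eta g(s_w)$ is therefore at most the integral of $g$ over $[s_w-\eta/2,s_w+\eta/2]$, and these intervals do not overlap.
With $b=3\eta/2=3\epsilon/(4d)$, we get
\begin{equation}\label{eq:integral}
\sum_{w:\,s_w\ge2\eta}\E[N_w]\le Kd\int_b^\infty g(s)\,\der s=Kd\Bigl[e^{-b}+\frac{3\epsilon}2\ln\frac1{1-e^{-b}}\Bigr].
\end{equation}

Only the constants remain.
Since $b\le3/4$ and $e^{-3/4}<1/2$, convexity gives $e^{-b}\le1-2b/3=1-\epsilon/(2d)$.
Next, $x\coloneqq e^{-db}=e^{-3\epsilon/4}$ satisfies $1-x\le d(1-e^{-b})$, so
\[
\frac{3\epsilon}2\ln\frac1{1-e^{-b}}-\frac{3\epsilon}2\ln d\ \le\ 2\ln\frac1x\,\ln\frac1{1-x}\ \le\ 2\sqrt{x(1-x)}\ \le\ 1.
\]
The middle step applies $\ln(1/v)\le(1-v)/\sqrt v$ to $v=x$ and $v=1-x$; this is the inequality $r\le\sinh r$ with $v=e^{-2r}$.
Thus the right side of Eq.~\eqref{eq:integral} is at most $Kd\,[2-\epsilon/(2d)+\frac32\epsilon\ln d]=C$.

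If $\delta=\epsilon/d=2\eta$, the sum in Eq.~\eqref{eq:integral} includes every segment, which proves Eq.~\eqref{eq:cost}.
For smaller $\delta$ it omits at most two segments, which together cost at most $2Kd\,\eta\,g(\delta)\le K\epsilon+3K\epsilon^2/(2\delta)$.
\end{proof}

\begin{remark}[A lower bound on $\delta$ is necessary]\label{rem:delta}
Fix $K$, $d$ and $q_*$, and use exact scores.
The ratio $T/\eta=(2d/\epsilon)\ln(4d/\epsilon^2)$ is continuous, decreasing and unbounded in $\epsilon\in(0,1)$, so it equals an integer $W\ge2$ at some $\epsilon_0$.
Let $\epsilon\uparrow\epsilon_0$ and set $\delta=T-W\eta$, which decreases to $0$.
The grid is exactly uniform, and $\delta\le\epsilon/d$ eventually.
For $w<W$ we have $s_w\ge\eta$ and hence $\eta\beta_w\le Kd$.
With probability at least $e^{-Kd(W-1)}$, the algorithm thus reaches the last segment with no query and all $d$ masks.
It follows that
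\[
\E[N]\ge e^{-Kd(W-1)}\,\frac{Kd\,\eta}{e^\delta-1}\longrightarrow\infty,
\]
whereas the bounds in Eq.~\eqref{eq:cost} stay bounded.
\end{remark}

\end{document}
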